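# Rigid solutions and the Hermes condition for real analytic systems with one input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real analytic control system $\dot q=f(t,q,w)$ with a scalar control $w$ in an open interval $\mathcal K$. We prove that it is locally controllable along all of its solutions (inside its orbits, by uniformly small variations of the control) if and only if, along every analytic solution, the bracket flag of its secondary distribution grows only at odd depths. Thus the Hermes condition, which is not necessary for controllability along one solution, becomes necessary when all solutions are considered: if it fails anywhere, some analytic solution is rigid. We assume no genericity, no constancy of ranks and no bound on the depth. The criterion has a pointwise form, which is decidable for polynomial systems with rational data. For analytic systems with one input, we deduce necessary and sufficient conditions for hyper-accessibility on every open subinterval of $\mathcal K$ and, in the affine case, for the bang-bang principle on every compact subinterval.

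*2020 Mathematics Subject Classification:* 93B03, 93B05, 34H05, 49J30.

## 1. Introduction

For a non-linear system, the known conditions for local controllability along a given motion leave a wide gap between necessity and sufficiency. Giannotti, Spiro and Zoppello [8, 9] consider all motions at once. They call a system *hyper-accessible* if its reachable sets at each exact time are open, and they derive this property from a rank condition when all points of the extended space-time are *good*. They give sufficient conditions for goodness when the *secondary distribution* has depth one or two, and leave the higher depths open. In this paper we show that, for one input, controllability along all motions has an exact algebraic characterisation, valid at every depth.

Let us state the results. Consider
$$\dot q=f(t,q,w),\qquad (t,q)\in N,\quad w\in\mathcal K,\tag{1.1}$$
where $N\subset\mathbb R\times\mathbb R^n$ is open, $\mathcal K\subset\mathbb R$ is an open interval and $f$ is real analytic. A *solution* is defined on a non-trivial compact interval and has a measurable control with values in a compact subset of $\mathcal K$. It is *analytic* if its control is analytic.

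By Nagano's theorem [14], the orbits of the fields $\partial_t+f(\cdot,w)\partial_q$ are immersed analytic submanifolds of $N$, whose tangent spaces are spanned by the Lie algebra of these fields. The graph of a solution lies in one orbit. We call *leaves* the slices $t=\mathrm{const}$ of the orbits. A solution $(\bar q,\bar w)$ is called:

- *good* if, for each $\varepsilon>0$, the final points of the solutions with the same initial point and $\|w-\bar w\|_\infty\le\varepsilon$ cover a neighbourhood of its final point in the leaf;
- *rigid* if, for some $\varepsilon>0$, no other control with $\|w-\bar w\|_\infty\le\varepsilon$ joins its endpoints on the same time interval;
- *obstructed* if it is rigid and not good.

We attach goodness to solutions, whereas [8] attaches it to points. Sub-arcs of an obstructed solution are obstructed.

A *bracket* of a pair of vector fields $(X,Y)$ is an iterated Lie bracket containing $Y$ at least once, $Y$ itself included. It has *type* $(b,a)$ if it has $b$ letters, $a$ of which are $Y$. We call $b$ its *length* and $a$ its *depth*. At a given point we consider two conditions.

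**(H)** Each bracket of even depth is a linear combination of brackets of smaller depth.

**(P)** Each bracket of even depth is a linear combination of shorter brackets and of brackets of the same length and smaller depth.

The first is the *Hermes condition*. By analyticity, the flow of $X$ preserves the span of the brackets of depth at most $a$. Hence (H) holds at all points of an integral curve of $X$ or at none.

On the extended space-time $\mathcal M=N\times\mathcal K$ put $\mathbb T^o=\partial_t+f\partial_q$ and $W=\partial_w$. The graph of an analytic solution is an integral curve of $\mathbb T=\mathbb T^o+\dot{\bar w}(t)W$. The fields $\operatorname{ad}_{\mathbb T}^jW$, $j\geq 0$, generate the corresponding secondary distribution. Condition (H) for $(\mathbb T,W)$ says that their iterated brackets give new directions only at odd depths.

**Theorem A.** *For a real analytic system (1.1) with scalar control, the following are equivalent.*

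1. *Every analytic solution is good.*
2. *Every solution is good.*
3. *No analytic solution is rigid.*
4. *The pair $(\mathbb T,W)$ satisfies* (H) *along every analytic solution.*
5. *For every $u\in\mathbb R$, the pair $(\mathbb T^o+uW,W)$ satisfies* (P) *at every point of $\mathcal M$.*

*If they fail, some analytic solution is obstructed.*

**Theorem B.** *Suppose moreover that $f=f_0(t,q)+wf_1(t,q)$, and put $X=\partial_t+f_0\partial_q$, $Y=f_1\partial_q$. Then (1)–(5) are also equivalent to each of the following.*

6. *For every $u\in\mathcal K$, the pair $(X+uY,Y)$ satisfies* (P) *at every point of $N$.*
7. *For every interval $[w_-,w_+]\subset\mathcal K$, two points of $N$ joined by a control with values in $[w_-,w_+]$ are also joined by a measurable control with values in $\{w_-,w_+\}$.*

*Under these conditions, the second control in (7) can be taken with finitely many switchings, unless the first one already takes values in $\{w_-,w_+\}$ almost everywhere.*

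In §8 we deduce a characterisation of hyper-accessibility on all subintervals of $\mathcal K$, and a decision procedure for polynomial systems.

The sufficiency of (H) is classical. It was conjectured by Hermes and proved at an equilibrium by Sussmann [18]; for reference trajectories see Bianchini and Stefani [5]. Our main contribution is the converse, which is false for a single solution. Indeed Jakubczyk's system [18]
$$\dot q_1=w,\qquad \dot q_2=q_1,\qquad \dot q_3=q_2^2+q_1^3\tag{1.2}$$
violates (H) at the origin and is small-time locally controllable there.

Necessary conditions at one equilibrium, for particular families of brackets, are due to Sussmann [18], Stefani [16], Kawski [12] and Beauchard and Marbach [1, 2, 3]. The classification in [4] covers all depths, but its necessary condition assumes that all bad brackets except one vanish. In general bad brackets compete, and controllability may depend on a numerical threshold [3, Prop. 1.21]. Theorem A shows that, whenever (H) fails, some solution is rigid regardless of the outcome of such a competition.

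Bryant and Hsu [6] constructed rigid curves of rank two distributions under non-degeneracy assumptions. Here the solution violating (H) may be arbitrarily degenerate, and the rigid one must have its control in the prescribed interval. Theorem B should be compared with the bang-bang theorems of Krener [13] and Sussmann [17], whose hypotheses are sufficient conditions. The latter also bounds the number of switchings, which we do not do.

The paper has three parts. Part I (§§2–3) introduces the limits of the rescaled *symbols* of covectors, and describes those whose switching functions oscillate. Part II (§§4–5) shows that an oscillating limit of least weight is carried by a true extremal, and that this extremal is rigid. Part III (§§6–8) treats the case in which no such limit exists, proves the two theorems and gives applications. One estimate is postponed to the Appendix. No result of [8, 9] is used in the proofs.

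# PART I

## 2. Symbols of an affine system and their limits

### 2.1. Symbols

In §§2–6 we consider an affine system with fields $X_u=X+uY$. Here $X,Y$ are analytic on an open set $N\subset\mathbb R^{1+n}$, $n\ge1$, with $Xt=1$ and $Yt=0$. We fix an open set $\Omega\subset N\times\mathbb R$ and assume that, for some integer $s$,
$$\text{the brackets of }(X,Y)\text{ of length at most }s\text{ span }\ker dt\text{ everywhere.}\tag{2.1}$$
The same then holds for each pair $(X_u,Y)$. A solution is *in $\Omega$* if $(t,q(t),u(t))\in\Omega$ for all $t$.

Put $\theta=1/(s+1)$ and give a bracket of type $(b,a)$ the *weight* $b+\theta a$. For $b\le s$ the weight is less than $s+1$, it determines the type, and it orders the types lexicographically.

Let $\mathfrak f$ be the free nilpotent Lie algebra of step $s$ on $\mathsf X,\mathsf Y$. Let $\mathfrak g$ be the ideal generated by $\mathsf Y$, and $V=\mathfrak g^*$, with a fixed norm. Each $\ell\in V$ is the sum of its homogeneous components $\ell^\nu$ of weight $\nu$. The non-zero components of least and of greatest weight are its *initial part* and its *top part*. The *dilations* of $V$ are the maps $\ell\mapsto\sum\delta^\nu\ell^\nu$, $\delta>0$.

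Let $\chi=(t,q,\lambda,u)$, where $\lambda$ is a covector of $\mathbb R^n$ at $q$. Its *base point* is $(t,q,u)$. Its *symbol* and its *rescaled symbol* are
$$\ell_\chi(B)=\langle\lambda,B(X_u,Y)|_{(t,q)}\rangle,\qquad \ell_{\chi,\delta}=\sum_\nu\delta^\nu\ell^\nu_\chi ,$$
where $B$ runs over the brackets of length at most $s$. We use the same definition, with the same $s$, for auxiliary affine systems.

Let $D$ be the derivation of $\mathfrak f$ with $D\mathsf X=\mathsf Y$ and $D\mathsf Y=0$. Let $U$ be the group generated by the maps $\ell\mapsto\ell\circ e^{\tau A}$, where $\tau\in\mathbb R$ and $A\in\{\operatorname{ad}\mathsf X,\operatorname{ad}\mathsf Y,D\}$. It contains the coadjoint action of $\exp\mathfrak f$. The three operators raise weights, so *$U$ preserves top parts*.

### 2.2. The limit cone

Denote by $\vec X,\vec Y$ the lifts of $X_u,Y$ to the space of the points $\chi$, with $u$ constant and $\lambda$ obeying the adjoint equation. A *$\delta$-path* is a concatenation of integral curves of
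$$\pm\delta\vec X,\qquad \pm\delta^{1+\theta}\vec Y,\qquad \pm\delta^\theta\partial_u .$$
Its *length* is its total duration. For $\delta\le1$, along these three kinds of arcs we have
$$\frac{d}{d\tau}\ell_{\chi,\delta}=\pm\,\ell_{\chi,\delta}\circ A+O(\delta^\theta|\ell_{\chi,\delta}|),\tag{2.2}$$
with $A=\operatorname{ad}\mathsf X,\operatorname{ad}\mathsf Y,D$ respectively. The constant is locally uniform in the base point and independent of $\lambda$. Indeed, the error comes only from brackets of length $s+1$, so it is $O(\delta^{s+1}|\lambda|)$. On the other hand, (2.1) gives $|\ell_{\chi,\delta}|\ge c\,\delta^{s+s\theta}|\lambda|$, and $1-s\theta=\theta$.

For $\mathsf p\in\Omega$, let $\mathcal L_{\mathsf p}$ be the set of limits of sequences $\ell_{\chi_j,\delta_j}$, where $\delta_j\to0$, the base points tend to $\mathsf p$, and the covectors are arbitrary. Put $\mathcal L=\bigcup_{\mathsf p\in\Omega}\mathcal L_{\mathsf p}$. This is a variant of the cone introduced by Helffer and Nourrigat [11] in the study of hypoelliptic operators.

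An *invariant cone* is a closed subset of $V$ which is stable under real scalars, dilations and $U$. It contains the initial parts of its non-zero elements.

**Lemma 2.1.** *Each $\mathcal L_{\mathsf p}$ is an invariant cone. It contains the initial part of every non-zero symbol with base point $\mathsf p$.*

*Proof.* Closedness follows by a diagonal argument. Stability under scalars and dilations follows by rescaling $\lambda_j$ and $\delta_j$. For stability under $U$, move $\chi_j$ along a $\delta_j$-path with prescribed arcs and use (2.2). If the initial part of $\ell_\chi$ has weight $\nu$, it is the limit of $\delta^{-\nu}\ell_{\chi,\delta}$. ∎

### 2.3. Homogeneous models

Let $\gamma$ be the graph of an analytic solution with control $\bar u$, and put $\bar X=X+\bar u(t)Y$. Local analytic coordinates $(t,x_1,\dots,x_n)$ are *adapted* if $\gamma=\{x=0\}$ and $Y=\partial_{x_1}$.

Give $x_i$ a weight $\nu_i$, with $\nu_i\ge\nu_1=1+\theta$, and expand functions in powers of $x$ with coefficients depending on $t$. We write $O_\nu$ (resp. $O_{>\nu}$) for a function all of whose monomials have weight $\ge\nu$ (resp. $>\nu$).

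Let $z$ be an analytic function with $Yz=0$, and suppose that
$$\bar Xx_i=O_{\nu_i-1},\qquad \bar Xz=O_{\beta-1}.$$
Let $P_i$ and $P$ be the parts of exactly these weights, with coefficients frozen at a time $t_0$. The *model* at $t_0$ is the system
$$\dot x_1=v,\qquad \dot x_i=P_i(x)\quad(i\ge2),\qquad \dot z=P(x),$$
in which $z$ is treated as an independent variable.

**Lemma 2.2.** (a) *At $(\gamma(t_0),\bar u(t_0))$, the covector $dz$ annihilates the brackets of weight less than $\beta$. On those of weight $\beta$ it takes the same values as at the origin of the model, with $v=0$. This holds for brackets of any length and does not require (2.1).*

(b) *If the solution is in $\Omega$, every symbol of the model belongs to $\mathcal L$.*

*Proof.* Put $t=t_0+\delta\tau$, $\tilde x_i=\delta^{-\nu_i}x_i$, $\tilde z=\delta^{-\beta}z$ and $u=\bar u(t_0)+\delta^\theta v$. Then
$$\tilde Y:=\delta^{1+\theta}Y=\partial_{\tilde x_1},\qquad \tilde X:=\delta X_u=\delta\bar X+\big(v+O(\delta^{1-\theta})\big)\tilde Y .$$
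As $\delta\to0$, the functions $\tilde X\tilde x_i$ and $\tilde X\tilde z$ converge to the right-hand sides of the model, with all derivatives, on compact sets of $(\tau,\tilde x)$. Also $\tilde Y\tilde z=0$. Therefore, for each bracket $\tilde B$ of $(\tilde X,\tilde Y)$, the functions $\tilde B\tilde x_i$ and $\tilde B\tilde z$ converge to their counterparts in the model.

Evaluating $\tilde B\tilde z$ at the origin gives (a). Evaluating the covector $\sum\eta_i\,d\tilde x_i+\eta_0\,d\tilde z$ at fixed $(\tau,\tilde x,v)$ gives (b). ∎

## 3. Chains and oscillating symbols

### 3.1. Chains

The *chain* with positive integer exponents $p_2,\dots,p_r$ is the system
$$\dot x_1=v,\qquad \dot x_i=x_{i-1}^{p_i}\quad(2\le i\le r).$$
It is *odd* if all the $p_i$ are odd. We give $x_i$ the type $(b_i,a_i)$ and the weight $\omega_i=b_i+\theta a_i$, where
$$(b_1,a_1)=(1,1),\qquad (b_i,a_i)=(p_ib_{i-1}+1,\;p_ia_{i-1}).$$
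Types and weights extend additively to monomials. The ratios $a_i/b_i\le1$ are strictly decreasing. This implies the following fact.

**(M)** *Let $jb_i\le s$. A monomial in $x_1,\dots,x_i$ of type $(b,a)$ and weight at least $j\omega_i$ has $b\ge jb_i$ and $a\ge ja_i$. Its weight equals $j\omega_i$ only if it is $x_i^j$.*

Indeed, $b<jb_i$ would give $b+\theta a<b+1\le j\omega_i$. The remaining claims follow from $a/b\ge a_i/b_i$, where equality holds only for powers of $x_i$.

The brackets
$$B_1=\mathsf Y,\qquad B_i=\operatorname{ad}_{B_{i-1}}^{p_i}\mathsf X\tag{3.1}$$
have type $(b_i,a_i)$, and in the chain they are non-zero constant multiples of $\partial_{x_i}$. By homogeneity, $dx_r$ at the origin annihilates all brackets of type different from $(b_r,a_r)$, and all brackets of length greater than $b_r$ vanish.

**Definition 3.1.** An *even chain symbol* is a non-zero multiple of the symbol of $dx_r$ at $x=0$, $v=0$, for a chain with $r\geq2$, $b_r\le s$, $p_r$ even and all other exponents odd.

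Such a symbol $e$ is homogeneous of even depth. It satisfies $e\circ\operatorname{ad}\mathsf X=0$, because $dx_r$ is a constant solution of the adjoint equation at the origin. Inserting non-zero constants in front of the powers $x_{i-1}^{p_i}$ only multiplies $e$ by a constant.

### 3.2. Cascades

We need an elementary remark on roots.

**Lemma 3.2.** *Let $g(x,w)$ be analytic on the product of an open set and an interval, and let $g(x,\cdot)$ take both signs for some $x$. Then, on some open set, there is an analytic function $\psi(x)$ which is a zero of $g(x,\cdot)$ of constant odd multiplicity.*

*Proof.* Choose a zero $(x_0,w_0)$ whose multiplicity $j$ in $w$ is odd and as small as possible. For $x$ near $x_0$ there is a zero near $w_0$ of odd multiplicity at most $j$, hence equal to $j$. Apply the implicit function theorem to $\partial_w^{j-1}g$. ∎

A *cascade* is a system
$$\dot x_i=f_i(t,x_{i-1}),\qquad 1\le i\le r,\qquad x_0:=v,$$
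where each $f_i$ is a non-constant polynomial in $x_{i-1}$ with coefficients in $\mathbb R(t)$, and $f_1$ has degree one. It is *monotone* on an open time interval if there the coefficients have no poles, the leading coefficients have no zeros, and each $f_i(t,\cdot)$ is monotone. Odd chains are monotone cascades.

Write $\partial_k=\partial_{x_k}$. A polynomial $P$ is *curved at level $k$*, where $1\le k<r$, if it involves only $t,x_k,\dots,x_r$ and the ratio $\partial_kP/\partial_kf_{k+1}$ depends on $x_k$. The next lemma is a form of the iterated Goh transformation [10].

**Lemma 3.3.** *Let $P\in\mathbb R(t)[x_0,\dots,x_r]$ have degree at most one in $x_0$. There is $S\in\mathbb R(t)[x_1,\dots,x_r]$ such that $P-\dot S$ either involves only $t$ and $x_r$, or is curved at some level. Here $\dot S$ is the derivative along the cascade.*

*For a chain and a homogeneous $P\in\mathbb R[x_1,\dots,x_r]$ of weight $\mu$, one can take $S\in\mathbb R[x_2,\dots,x_r]$ homogeneous of weight $\mu+1$.*

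*Proof.* Suppose that $P$ involves only $t,x_k,\dots,x_r$, with $k<r$, and that $\partial_kP/\partial_kf_{k+1}$ is independent of $x_k$. For $k=0$ this is automatic. Comparing leading coefficients in $x_k$ gives $P=P'+P''f_{k+1}$, with $P',P''\in\mathbb R(t)[x_{k+1},\dots,x_r]$. If $S=\int_0^{x_{k+1}}P''\,dx_{k+1}$, then $P-\dot S$ involves only $t,x_{k+1},\dots,x_r$. Now iterate. ∎

Consider an analytic solution $\bar x(t)$ of a monotone cascade. Put $\xi_1=(x_1-\bar x_1)/\partial_0f_1$ and $\xi_i=x_i-\bar x_i$ for $i\ge2$. These coordinates are adapted. On a suitable subinterval,
$$\bar X\xi_i=c_i(t)\,\xi_{i-1}^{p_i'}+\text{higher powers of }\xi_{i-1}\qquad(i\ge2),\tag{3.2}$$
where $c_i(t)\ne0$ and $p_i'\le\deg f_i$ is odd. We denote by $\omega_i'$ the weights of the chain with exponents $p_i'$.

**Lemma 3.4.** *Add an equation $\dot z=P$ to a cascade which is monotone on an interval $J$, where $P$ has no poles in $J$. Suppose that all brackets of the resulting system of length greater than $s$ vanish. Suppose also that either*

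(a) *$P=P(t,x_r)$ is not monotone in $x_r$ for some $t\in J$, or*

(b) *$P$ is curved at level $k$.*

*Then the initial part of some symbol of this system is an even chain symbol. In case* (b), *if the cascade is an odd chain, its weight is at most $2\omega_k+1$.*

*Proof.* We first construct analytic functions $\bar x_k,\dots,\bar x_r$. In case (a), put $k=r$. By Lemma 3.2 there is an analytic zero $\bar x_r(t)$ of $\partial_rP$ of constant odd multiplicity $p-1$.

In case (b), put $p=2$ and $H=P+\sum_{i>k}\eta_if_i$. Choose a point where both $\partial_kf_{k+1}$ and $\partial_k(\partial_kP/\partial_kf_{k+1})$ are non-zero, and take $\eta_{k+1}=-\partial_kP/\partial_kf_{k+1}$ there. Then $\partial_kH=0$ and $\partial_k^2H\ne0$. Solve $\partial_kH=0$ for $x_k$ and integrate
$$\dot x_i=f_i,\qquad \dot\eta_i=-\partial_iH\qquad(i>k).$$
This gives analytic functions $\bar x_k,\dots,\bar x_r$ and $\eta_{k+1},\dots,\eta_r$.

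In both cases, solve $f_i(t,\bar x_{i-1})=\dot{\bar x}_i$ successively for $i=k,\dots,1$. The $f_i$ have odd degree, so by Lemma 3.2 this gives an analytic solution on a subinterval. We may assume (3.2).

Let $\bar z$ be a primitive of $P(t,\bar x(t))$, and put $z'=z-\bar z+\sum_{i>k}\eta_i(t)\xi_i$. Give $\xi_i$ the weight $\omega_i'$ for $i\le k$ and the weight $\omega_k'+1$ for $i>k$. Give $z'$ the weight $p\omega_k'+1$. Then
$$\bar Xz'=c(t)\,\xi_k^p+O_{>p\omega_k'},\qquad c(t)\ne0 .$$
In case (b) this holds because $\bar Xz'$ is $H$ minus its first order Taylor polynomial in $x_k,\dots,x_r$.

The model projects onto a chain with exponents $p_2',\dots,p_k',p$, up to non-zero constants. By Lemma 2.2(a), $dz'$ is non-zero on the last bracket (3.1) of this chain, which therefore has length at most $s$. The same lemma shows that the initial part of the symbol of $dz'$ is an even chain symbol of weight $p\omega_k'+1$. For an odd chain, $\omega_k'\le\omega_k$. ∎

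### 3.3. Oscillating symbols

A *switching function* of $\ell\in V$ is a function $\sigma(t)=\ell(t)(\mathsf Y)$, $t\ge0$, where
$$\dot\ell(t)=\ell(t)\circ\operatorname{ad}(\mathsf X+v(t)\mathsf Y),\qquad \ell(0)=\ell,$$
and $v$ is a polynomial. Suppose that $\ell$ is the symbol of a covector, with $u=0$, in a system whose brackets of length greater than $s$ vanish. Then $\sigma=\langle\lambda(t),Y\rangle$, where $\lambda(t)$ solves the adjoint equation.

**Lemma 3.5.** *An even chain symbol has switching functions with arbitrarily many changes of sign.*

*Proof.* In the chain we have $\sigma=\eta_1$, where $\eta_r=1$ and
$$\dot\eta_{i-1}=-p_ix_{i-1}^{p_i-1}\eta_i,\qquad \eta_{i-1}(0)=0 .$$
The map $v\mapsto\sigma$ is odd, and it sends non-zero polynomials to non-zero polynomials. By the Borsuk–Ulam theorem, for each $M$ there is a non-zero $v$ of degree at most $M$ with $\int_j^{j+1}\sigma\,dt=0$ for $0\le j<M$. Then $\sigma$ changes sign in each of these intervals. ∎

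The following converse is the main result of Part I.

**Proposition 3.6.** *There is an integer $\kappa$, depending only on $s$, with the following property. Call an element of $V$* oscillating *if one of its switching functions changes sign more than $\kappa$ times. Let $\mathcal C$ be an invariant cone, and let $\ell\in\mathcal C\setminus\{0\}$ have top part $e$ of weight $\omega$. Suppose that $\ell$ is oscillating, or homogeneous of even depth. Then either*

(i) *$\mathcal C$ contains an even chain symbol of weight less than $\omega$, or*

(ii) *$e$ is an even chain symbol and $e\in U\ell$.*

*Proof. Step 1: a system that realises $\ell$.* We use two standard facts on a nilpotent Lie algebra $\mathfrak g$ [7, §§1.1, 1.3, 3.1].

- Every subalgebra belongs to a complete flag of subalgebras, each of which is an ideal in the next larger one.
- Every $\ell\in\mathfrak g^*$ has a polarisation $\mathfrak m$. This is a subalgebra with $\ell([\mathfrak m,\mathfrak m])=0$, and the coadjoint orbit of $\ell$ under $\exp\mathfrak m$ is $\ell+\mathfrak m^\perp$.

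In particular $\ell+\mathfrak m^\perp\subset U\ell$. Put $\mathfrak h=\mathfrak m\cap\ker\ell$. This is a proper subalgebra of $\mathfrak g$, and $\mathfrak h^\perp=\mathbb R\ell+\mathfrak m^\perp$. An element of $\mathfrak m^\perp$ has the form $\phi\ell-\ell$ with $\phi\in U$, and it is a limit of multiples of elements of $\ell+\mathfrak m^\perp$. Hence:

$(*)$ *$U\mathfrak h^\perp\subset\mathcal C$, and each element of $U\mathfrak h^\perp$ either is a non-zero multiple of an element of $U\ell$, or has only components of weight less than $\omega$.*

Let $F=\exp\mathfrak f$, and let $\Sigma$ be the system induced on $(\exp\mathfrak h)\backslash F$ by the left invariant fields $\mathsf X,\mathsf Y$. Its symbols are the functionals $\mu\circ\operatorname{Ad}_g\circ\, e^{vD}$ with $\mu\in\mathfrak h^\perp$, $g\in F$, $v\in\mathbb R$. They lie in $U\mathfrak h^\perp$, and $\ell$ is one of them.

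Take a flag of subalgebras $\mathfrak g=\mathfrak k_0\supset\dots\supset\mathfrak k_d=\mathfrak h$, with successive codimensions one, and elements $E_i\in\mathfrak k_{i-1}\setminus\mathfrak k_i$. The representatives
$$\exp(x_dE_d)\cdots\exp(x_1E_1)\exp(t\mathsf X)$$
give global coordinates. By the Campbell–Hausdorff formula, $\Sigma$ is polynomial in them, of degree bounded in terms of $s$. Moreover $\dot x_i$ involves only $t,v,x_1,\dots,x_{i-1}$. Indeed, the fields descend to $(\exp\mathfrak k_i)\backslash F$. There they commute with left multiplication by $\exp(\mathbb RE_i)$, which translates $x_i$.

*Step 2: reduction.* Suppose that the first $r$ equations form a cascade. Apply Lemma 3.3 to the next equation and replace $x_{r+1}$ by $x_{r+1}-S$. If the new right-hand side is curved, stop. Otherwise it is a polynomial in $x_r$. It is non-constant in $x_r$, since the transitive system $\Sigma$ has no non-constant local first integral. So the cascade extends.

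Call a time *exceptional* if it is a pole of a coefficient met in this procedure, or a zero of the leading coefficient of some $f_i$. The procedure applies a bounded number of rational operations and differentiations to coefficients of bounded degree. So the number of exceptional times is at most some $M=M(s)$. Put $\kappa=(M+1)\dim\mathfrak g$.

*Step 3: $\Sigma$ is not a monotone cascade.* Assume that all $d$ equations reduce to a cascade which is monotone away from the exceptional times. The adjoint equations are $\dot\eta_d=0$ and $\dot\eta_{i-1}=-\eta_i\,\partial_{i-1}f_i$, and $\sigma=\eta_1\partial_0f_1$. On an interval without exceptional times, the factors $\partial_{i-1}f_i$ do not change sign. By Rolle's theorem, $\sigma$ changes sign at most $d-1$ times there. So $\ell$ is not oscillating.

Next, follow the solution with $v=0$ up to a time $t$ at which (3.2) holds. By Lemma 2.2(a), the symbols of the $d\xi_i$ have initial parts of odd depths and of distinct weights $\omega_i'$. So every non-zero symbol at this point has an initial part of odd depth. One of these symbols is $\ell\circ e^{t\operatorname{ad}\mathsf X}$, and $\operatorname{ad}\mathsf X$ preserves depth. So $\ell$ is not homogeneous of even depth either. This contradicts the hypothesis.

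*Step 4.* Consequently, Lemma 3.4 applies to the first equation which is curved or not monotone. Pulling back the covector that it provides, we obtain $\ell'\in U\mathfrak h^\perp$ whose initial part is an even chain symbol. If this part has weight less than $\omega$, then (i) holds. Otherwise, by $(*)$, a multiple of $\ell'$ lies in $U\ell$ and equals its own top part, which is $e$. This is (ii). ∎

The set of oscillating elements is open, and it is stable under non-zero scalars and dilations. By Lemma 3.5 it contains all even chain symbols.

# PART II

## 4. From limit symbols to extremals

In this section we assume that $\mathcal L$ contains an even chain symbol. We let $\omega$ be the *least* weight of such a symbol. Put
$$Z=\{\chi\text{ with base point in }\Omega:\ \ell_\chi^\nu=0\text{ for }\nu<\omega,\ \ \ell^\omega_\chi\text{ is oscillating}\}.$$
This is an open subset of a real analytic set, stable under non-zero rescalings of $\lambda$. For $\chi\in Z$, Lemma 2.1 and Proposition 3.6 show that $\ell_\chi^\omega$ is an even chain symbol.

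The next lemma produces points of $Z$ out of approximate ones. Its proof is a doubling argument, of the kind used in blow-up analysis (see [15]).

**Lemma 4.1.** *Suppose that $\ell_{\chi_j,\delta_j}\to e$, where $e$ is an even chain symbol of weight $\omega$, $\delta_j\to0$, and the base points tend to $\mathsf p\in\Omega$. Then, for large $j$, the point $\chi_j$ is joined to $Z$ by a $\delta_j$-path, possibly with infinitely many arcs, whose length tends to $0$.*

*Proof.* When $\ell^\omega\ne0$, put
$$\varrho(\ell)=\max_{\nu<\omega}\left(\frac{|\ell^\nu|}{|\ell^\omega|}\right)^{1/(\omega-\nu)},\qquad \rho(\chi)=\varrho(\ell_\chi).$$
The function $\varrho$ is continuous, $\varrho(e)=0$, and $\varrho(\ell_{\chi,\delta})=\rho(\chi)/\delta$.

*Claim.* There are $\varepsilon,L>0$ with the following property. Suppose that the base point of $\chi$ is within $\varepsilon$ of $\mathsf p$, that $\delta<\varepsilon$, that $|\ell_{\chi,\delta}-e|<\varepsilon$, and that $\rho(\chi)>0$. Then a $\rho(\chi)$-path of length at most $L$ joins $\chi$ to a point $\chi'$ with $\rho(\chi')\le\rho(\chi)/2$.

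Suppose not. Take counterexamples $(\chi_i',\delta_i')$ for $\varepsilon=1/i$ and $L=i$. Put $\rho_i=\rho(\chi_i')$ and $\alpha_i=\rho_i/\delta_i'$, so that $\alpha_i\to0$. Consider
$$\alpha_i^{-\omega}\ell_{\chi_i',\rho_i}=\sum_\nu\alpha_i^{\nu-\omega}\ell^\nu_{\chi_i',\delta_i'} .$$
The components of weight greater than $\omega$ tend to $0$. The component of weight $\omega$ tends to $e$. The others are bounded, by the definition of $\rho_i$. So a subsequence converges to some $\ell'\in\mathcal L_{\mathsf p}$ with top part $e$.

Suitable multiples of the large dilates of $\ell'$ converge to $e$, so $\ell'$ is oscillating. By Proposition 3.6 and the minimality of $\omega$, we have $e=\phi\ell'$ for some $\phi\in U$. Write $\phi$ as a product of generators, and follow the corresponding $\rho_i$-path from $\chi_i'$ to a point $\chi_i''$. Its length does not depend on $i$. By (2.2), $\alpha_i^{-\omega}\ell_{\chi_i'',\rho_i}\to e$. Hence $\rho(\chi_i'')/\rho_i\to0$, a contradiction. The claim is proved.

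Now apply the claim repeatedly, starting from $\chi_j$ and keeping $\delta=\delta_j$. For $\rho\le\delta$, a $\rho$-path of length $L$ is a $\delta$-path of length at most $L(\rho/\delta)^\theta$. So the successive paths have total $\delta_j$-length at most
$$L\sum_{i\ge0}\big(2^{-i}\rho(\chi_j)/\delta_j\big)^\theta,$$
which tends to $0$ as $j\to\infty$. By (2.2) and Gronwall's lemma, for large $j$ the hypotheses of the claim on the base point and on $\ell_{\chi,\delta_j}$ remain true at every step.

The process stops at, or converges to, a point $\chi$ with $\rho(\chi)=0$ and with $\ell_{\chi,\delta_j}$ close to $e$. Since the oscillating elements form an open set, $\chi\in Z$. ∎

**Proposition 4.2.** *There are an analytic solution $(\bar q,\bar u)$ in $\Omega$ and a solution $\lambda(t)$ of its adjoint equation such that $(t,\bar q(t),\lambda(t),\bar u(t))\in Z$ for all $t$.*

*Proof.* By Lemma 4.1, $Z$ is not empty. Let $\pi(t,q,\lambda,u)=(t,q,\lambda)$. A real analytic set is an analytic manifold near a dense set of its points. So there is a non-empty relatively open $Z_0\subset Z$ which is an analytic manifold, and which $\pi$ maps submersively onto an embedded analytic manifold $Z'$.

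Fix $\chi\in Z_0$ and put $e=\ell_\chi^\omega$. Let $\chi_\delta$ be the image of $\chi$ under the flow of $\vec X$ at time $\delta$. By (2.2),
$$\delta^{-\omega}\ell_{\chi_\delta,\delta}\longrightarrow e\circ\exp(\operatorname{ad}\mathsf X)=e\qquad(\delta\to0^+).$$
The factor $\delta^{-\omega}$ can be absorbed in $\lambda$, and $\delta$-paths commute with rescalings of $\lambda$. So Lemma 4.1 joins $\chi_\delta$ to a point $\chi'_\delta\in Z$ by a $\delta$-path of length $o(1)$. Then $\chi_\delta'\to\chi$, so that $\chi_\delta'\in Z_0$ for small $\delta$, and
$$\pi(\chi_\delta')=\pi(\chi)+\delta\,\pi_*\vec X(\chi)+o(\delta).$$
Thus $\pi_*\vec X(\chi)$ is tangent to $Z'$ for every $\chi\in Z_0$. A local analytic section of $Z_0\to Z'$ therefore defines an analytic vector field on $Z'$. Any of its integral curves, lifted by the section, is as required. ∎

## 5. Normal forms and rigid solutions

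### 5.1. Normal forms along an analytic solution

Fix an analytic solution in $\Omega$, with graph $\gamma$ and control $\bar u$. Let $L_\nu(t)$ be the span at $\gamma(t)$ of the brackets of $(X_{\bar u(t)},Y)$ of weight at most $\nu$, the control value being frozen. A time is *regular* if all the dimensions $\dim L_\nu$ are constant near it. Regular times are dense. At such a time $Y\ne0$, since otherwise $X$ and $Y$ would be tangent to an arc of $\gamma$, against (2.1).

**Definition 5.1.** An *odd normal form* is a system of adapted coordinates in which
$$\bar Xx_1=R_1,\qquad \bar Xx_i=x_{i-1}^{p_i}+R_i\quad(2\le i\le n),$$
where the $p_i$ are odd, and the type $(b,a)$ of each monomial of $R_i$ satisfies $b\ge b_i-1$ and $a\ge a_i$, with at least one strict inequality.

A *partial form of index $(r,\beta)$* is a system of adapted coordinates $(t,x_1,\dots,x_r,y)$, with $y\in\mathbb R^{n-r}$, together with odd exponents $p_2,\dots,p_r$, such that
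$$\bar Xx_i=x_{i-1}^{p_i}+O_{>\omega_i-1}\quad(2\le i\le r),\qquad \bar Xy=O_{\beta-1}.$$
Here $x_i$ has weight $\omega_i$ and each $y_j$ has weight $\beta\ge\omega_r$.

In a partial form, Lemma 2.2(a) gives the following.

**(F)** *The symbol of $dx_i$ has initial weight $\omega_i$. The symbol of $dy_j$ has no component of weight less than $\beta$.*

In particular, if $r<n$ then $\beta<s+1$, by (2.1). A homogeneous polynomial in $x_1,\dots,x_r$ is *exact* if it is the derivative, along the chain, of a polynomial in $x_2,\dots,x_r$. Let $Q(t,x)$ be the part of $\bar Xy$ of weight $\beta-1$. The partial form is *blocked* if $\beta-1$ is not an odd multiple of $\omega_r$ and some component of $Q(t,\cdot)$ is not exact for some $t$.

**Lemma 5.2.** *Near a regular time $t_0$ there is an odd normal form or a blocked partial form.*

*Proof.* Any adapted coordinates give a partial form of index $(1,\omega_1+1)$. Suppose we have a partial form with $r<n$ which is not blocked. There are two cases.

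*First case: all components of $Q$ are exact for all $t$.* By linear algebra, $Q$ is the derivative along the chain of a vector $S(t,x_2,\dots,x_r)$ of polynomials of weight $\beta$, analytic in $t$. Replace $y$ by $y-S$. Then $\bar Xy=O_{>\beta-1}$, and we can raise $\beta-1$ to the next weight of a monomial in $x_1,\dots,x_r$.

*Second case: the first case does not occur, and $\beta-1=p\omega_r$ with $p$ odd.* By (M), $Q=c(t)x_r^p$ for a vector function $c\not\equiv0$. By (F) and Lemma 2.2(a), the annihilator of $L_\beta(t)$ consists of the covectors $\eta\cdot dy$ with $\eta\cdot c(t)=0$. Regularity then forces $c_j(t_0)\ne0$ for some $j$. Taking $x_{r+1}=y_j/c_j(t)$ gives a partial form of index $(r+1,\beta)$.

Only finitely many values $\beta<s+1$ can occur, so the process ends. If it ends with $r=n$, the result is an odd normal form by (M). ∎

**Lemma 5.3.** *Consider a partial form with $r<n$, in which $\beta-1$ is not an odd multiple of $\omega_r$. Let $P=\eta\cdot Q(t,\cdot)$ be non-exact, for some $\eta$ and $t$. Then $\mathcal L$ contains an even chain symbol of weight at most $\beta$.*

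*It contains one of weight less than $\beta$, unless $P=c\,x_k^p$ modulo exact polynomials, where either $k=r$ and $p$ is even, or $k<r$ and $p=2$.*

*Proof.* Add the equation $\dot z=P$ to the odd chain. All symbols of this system lie in $\mathcal L$, by Lemma 2.2(b). Its brackets of length greater than $s$ vanish, since all its variables have weight less than $s+1$. Reduce $P$ by Lemma 3.3, which amounts to a change of the variable $z$.

If the result is $cx_r^p$, then $c\ne0$ and $p$ is even. This gives an even chain symbol of weight $\beta$.

Otherwise $P$ is curved at a level $k<r$, and Lemma 3.4 gives an even chain symbol of weight at most $2\omega_k+1$. If $p_{k+1}\ge3$, then $\beta\ge\omega_{k+1}>2\omega_k+1$. If $p_{k+1}=1$, some monomial of $P$ is divisible by $x_k^2$, so $\beta\ge2\omega_k+1$. In the case of equality, each monomial of $P$ is either $x_k^2$ or a single variable. A single variable is excluded because its depth is odd. ∎

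### 5.2. A barrier function

**Proposition 5.4.** *If $\mathcal L$ contains an even chain symbol, there is an obstructed analytic solution in $\Omega$. Along it,* (H) *fails for $(\bar X,Y)$ and* (P) *fails for the pairs $(X_{\bar u(t)},Y)$.*

*Proof.* Take $\omega$ as in §4, and take the solution and the covector $\lambda(t)$ of Proposition 4.2. The initial part of the symbol of $\lambda(t)$ has weight $\omega$ and even depth. So (P) fails.

*Step 1: the principal term.* Apply Lemma 5.2 at a regular time. The weight $\omega$ differs from all the $\omega_i$, which correspond to odd depths. By (F), the process therefore ends in a blocked partial form with $\beta\le\omega$. Lemma 5.3 and the minimality of $\omega$ give $\beta=\omega$. By (F) again, $\lambda(t)=\eta(t)\cdot dy$.

Put $z=\eta(t)\cdot y$. The polynomial $\eta(t)\cdot Q(t,\cdot)$ is not exact for any $t$. Otherwise the model would have a first integral $z-S$, where $S$ has weight $\omega$ and hence no linear term. Lemma 2.2(a) would then show that the symbol of $\lambda(t)$ has no component of weight $\omega$.

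By Lemma 5.3 and minimality, $\eta\cdot Q=c(t)x_k^p$ modulo exact polynomials. The pair $(k,p)$ is determined by $p\omega_k=\omega-1$, and $c$ is analytic and nowhere zero. Subtract from $z$ a suitable polynomial $S(t,x_2,\dots,x_r)$ of weight $\omega$, and change the signs of $z$ and $\lambda$ if necessary. We obtain
$$Yz=0,\qquad z|_\gamma=0,\qquad dz|_\gamma=\lambda,\qquad \bar Xz=c(t)x_k^p+O_{>\omega-1},\qquad c>0 .\tag{5.1}$$
Since $\lambda$ solves the adjoint equation, $\bar Xz$ has no linear terms.

Write $\xi=(x_1,\dots,x_k)$ and $\zeta=(x_{k+1},\dots,x_r,y)$. Put $m=p$ if $k=r$, and $m=1$ if $k<r$. Then
$$\bar X\zeta=G(t,\xi)+O(|\zeta|),\qquad G=O_{m\omega_k},\tag{5.2}$$
$$\bar Xz=c(t)x_k^p+R(t,\xi)+\sum_j\zeta_jM_j(t,\xi)+O(|\zeta|^2),\qquad R=O_{>p\omega_k},\tag{5.3}$$
where $M_j(t,0)=0$.

*Step 2: the mixed terms.* We claim that $z$ can be modified, keeping (5.1), so that
$$M_j=O_{(p-m)\omega_k}\quad\text{for all }j.\tag{5.4}$$
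There is nothing to prove if $k=r$. So let $k<r$ and $p=2$. Let $\mu>0$ be the least weight of a monomial of the $M_j$, and suppose that $\mu<\omega_k$. Denote by $M_j^\mu$ the part of $M_j$ of weight $\mu$.

Temporarily give every $\zeta_j$ the weight $\omega_k$, and give $z$ the weight $\omega_k+\mu+1$. The hypotheses of Lemma 2.2 hold. The model consists of the chain for $\xi$ together with
$$\dot\zeta=0,\qquad \dot z=\sum_j\zeta_jM_j^\mu(\xi).$$
Fixing $\zeta$ at a coordinate vector, we see that $\mathcal L$ contains all symbols of the chain extended by $\dot z=M_j^\mu$.

Suppose that $M_j^\mu$ is not exact at some time. Since $0<\mu<\omega_k$, its reduction by Lemma 3.3 is not a multiple of a power of $x_k$. So it is curved at a level $k'<k$. By Lemma 3.4, $\mathcal L$ contains an even chain symbol of weight at most $2\omega_{k'}+1<\omega$, which is impossible.

Hence $M_j^\mu$ is the derivative along the chain of a polynomial $S_j(t,x_2,\dots,x_k)$ of weight $\mu+1$. We take $S_j=0$ when $M_j^\mu\equiv0$. Replace $z$ by $z-\sum\zeta_jS_j$. In the original weights, $\zeta_jS_j=O_{>\omega}$ by (5.1), and $\bar X$ lowers weights by at most one. So (5.1) is preserved, while $\mu$ strictly increases. After finitely many steps, (5.4) holds.

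*Step 3: rigidity.* We use the following estimate, proved in the Appendix.

**Lemma 5.5.** *Assume (5.1)–(5.4) near a time $t_0$. There are $\varepsilon,T>0$ with the following property. If a solution on $[t_0,t_0+T]$ starts at $\gamma(t_0)$, has $\|u-\bar u\|_\infty\le\varepsilon$ and ends with $\xi=0$, then it ends with $z\ge0$. Equality holds only if $u=\bar u$ almost everywhere.*

So this arc of $\gamma$ is rigid. The differential $dz=\eta\cdot dy$ is non-zero on $\{\xi=0\}$. Hence points with $\xi=0$ and $z<0$ accumulate at the final point of the arc, and the arc is not good.

*Step 4: failure of* (H). Give $x_i$ the degree $a_i$ for $i\le k$, and give each $\zeta_j$ the degree $ma_k$. By (M) and (5.2), $\bar X$ does not lower the order of a function with respect to these degrees, while $Y$ lowers it by at most one. By (M), (5.3) and (5.4), $\bar Xz$ has order at least $pa_k$. Since $Yz=0$, the covector $\lambda=dz$ annihilates all brackets of $(\bar X,Y)$ of depth less than $pa_k$.

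On the other hand, $\lambda$ is non-zero on a bracket of $(X_{\bar u(t)},Y)$ of weight $\omega$, whose depth is the even number $pa_k$. The same bracket of $(\bar X,Y)$ differs from it by a combination of shorter brackets, which $\lambda$ annihilates. So (H) fails. ∎

# PART III

## 6. Odd normal forms and good solutions

**Lemma 6.1.** *In an odd normal form, the brackets of $(\bar X,Y)$ of depth at most $a$ span $\langle\partial_i:a_i\le a\rangle$ along $\gamma$. In particular,* (H) *holds.*

*Proof.* Give $x_i$ the degree $a_i$. Then $\bar X$ does not lower orders and $Y$ lowers them by at most one. So, along $\gamma$, a bracket of depth less than $a_i$ has no $\partial_i$-component.

Now give $x_i$ the degree $b_i+a_i$. The terms $\partial_t$ and $R_i\partial_i$ of $\bar X$ have higher degree than the drift of the chain. So, along $\gamma$, the bracket $B_i$ of (3.1) has the same non-zero $\partial_i$-component as in the chain, and no $\partial_j$-component for $j>i$. Its depth is $a_i$. Since the $a_i$ are non-decreasing, this proves the first claim. The second follows because all the $a_i$ are odd. ∎

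The next proposition handles measurable controls.

**Proposition 6.2.** *Assume that every analytic solution in $\Omega$ has an odd normal form near each regular time. Let $(q_*,u_*)$ be a solution with bounded measurable control, which lies in $\Omega$ for $t$ in a set $A$ of positive measure.*

*Then, for every small $\varepsilon>0$, there is a family of controls $u_h$, depending continuously in $L^\infty$ on a point $h$ of a closed $n$-ball, such that $u_0=u_*$ and $|u_h-u_*|\le\varepsilon\mathbf 1_A$. Its final point map $E$ omits $E(0)$ on the boundary sphere and has odd degree at $E(0)$.*

*Proof. Step 1: a tangent analytic solution.* Let $S\subset\Omega$ be a connected embedded analytic submanifold, of least dimension, such that
$$A_S=\{t\in A:(t,q_*(t),u_*(t))\in S\}$$
has positive measure. The zero set of a non-zero analytic function on $S$ is covered by countably many analytic submanifolds of smaller dimension. So it is visited only for a null set of times in $A$.

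We may therefore shrink $S$ so that two further properties hold. First, the spans of the brackets of weight at most $\nu$ have constant dimensions on $S$. Second, $S$ projects submersively onto a submanifold $S'\subset N$ defined by independent equations $g=0$.

The Lipschitz function $g(t,q_*(t))$ vanishes on $A_S$, so its derivative vanishes almost everywhere on $A_S$. It follows that $X_ug$ vanishes identically on $S$. Choose $t_0\in A_S$ which is a density point of $A$ and a Lebesgue point of $u_*$. Take a local analytic section of $S\to S'$ through $(t_0,q_*(t_0),u_*(t_0))$. It defines a vector field on $S'$, and hence an analytic solution $(\bar q,\bar u)$ in $S$ through this point. The time $t_0$ is regular for this solution.

*Step 2: rescaling.* In its odd normal form, put $t=t_0+T\tau$, $x_i=\varepsilon^{a_i}T^{b_i}\tilde x_i$ and $u=\bar u+\varepsilon v$. On bounded sets the system becomes
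$$\tilde x_1'=v+O(\varepsilon+T),\qquad \tilde x_i'=\tilde x_{i-1}^{p_i}+O(\varepsilon+T).\tag{6.1}$$

Let $h$ run over the polynomials of degree less than $n$ with $\max_{[0,1]}|h|\le1$. Let $\hat E(h)$ be the point reached at time $1$ by the odd chain, from the origin, with control $h$. The map $\hat E$ is odd.

We claim that $\hat E(h)\ne0$ for $h\ne0$. Otherwise all the $x_i$ are non-zero polynomials vanishing at $0$ and $1$. By Rolle's theorem, $\dot x_i$ changes sign in $(0,1)$ more often than $x_i$, and $\dot x_i$ has the sign of $x_{i-1}$. So $h$ changes sign at least $n$ times, which is impossible. By Borsuk's theorem, $\hat E$ has odd degree at $0$.

Put $u_h(t)=u_*(t)+\varepsilon\mathbf 1_A(t)h(\tau)$ on $[t_0,t_0+T]$, and $u_h=u_*$ elsewhere. For fixed $\varepsilon$ and $T\to0$, the corresponding $v$ tends to $h$ in $L^1(0,1)$, uniformly in $h$. Choose first $\varepsilon$ and then $T$ small. By (6.1), the rescaled state at time $t_0+T$ is then uniformly as close to $\hat E(h)$ as we wish. This gives the assertion at time $t_0+T$. The flow of $u_*$ carries it to the final time. ∎

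We can now state the dichotomy on which both main theorems rest.

**Theorem 6.3.** *Under (2.1), exactly one of the following holds.*

(I) *Some analytic solution in $\Omega$ is obstructed, and both* (H) *and* (P) *fail along it.*

(II) *The pairs $(X_u,Y)$ satisfy* (P) *throughout $\Omega$. Every analytic solution in $\Omega$ has an odd normal form near each regular time and satisfies* (H). *Every solution in $\Omega$ is good.*

*Proof.* If $\mathcal L$ contains an even chain symbol, (I) holds by Proposition 5.4.

Suppose it does not. By Lemma 5.3 no partial form is blocked. So Lemma 5.2 gives the odd normal forms, Lemma 6.1 gives (H), and Proposition 6.2 gives goodness. If (P) failed at a point, then by (2.1) it would fail for a bracket of length at most $s$. Some symbol would then have an initial part of even depth. By Lemma 2.1 and Proposition 3.6, $\mathcal L$ would contain an even chain symbol. ∎

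## 7. Proofs of Theorems A and B

All the conditions can be checked on each orbit separately, so we restrict the system to an orbit. On an orbit of dimension one, all controls give the same motion and all the conditions hold trivially. On the other orbits we use local coordinates, and again write $n\ge1$ for the dimension of the leaves. An affine system restricted to an orbit satisfies (2.1) locally.

### 7.1. Proof of Theorem A

Let (0) be the statement that no analytic solution is obstructed. Clearly (2) ⇒ (1) and (3) ⇒ (0).

**(1) ⇒ (3).** Change the control slightly on the second half of the time interval, and integrate backwards from the final point. The resulting intermediate point can be reached by a small variation on the first half, because that half is good. So the solution is not rigid.

**(4) ⇔ (5), and (4) ⇒ (1).** Apply Theorem 6.3 locally to the *prolonged system* $\mathbb T^o+uW$, $u\in\mathbb R$. Its orbits are the products of the original orbits with $\mathcal K$. Each of (4) and (5) says that alternative (II) always occurs. In that case the prolonged solutions are good, and projecting to the $q$-space gives (1).

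**(0) ⇒ (2) and (4).** We reduce (1.1) to an affine system. Given a reference solution $(\bar q,\bar w)$, write $\zeta=q-\bar q$ and $v=w-\bar w$ for a nearby solution with the same initial point.

*Step 1: each curve $w\mapsto f(t,q,w)$ lies in a straight line.* By analyticity, it suffices to show that $f_w\wedge f_{ww}=0$. If this fails at a point, choose $\lambda$ there with $\lambda f_w=0$ and $\lambda f_{ww}=2$. Solve $\lambda f_w=0$ for $w$, and integrate $\dot q=f$, $\dot\lambda=-\lambda f_q$. This gives an analytic solution. On a short interval of length $T$, and for small $\|v\|_\infty$,
$$\frac d{dt}(\lambda\zeta)\ge\tfrac12v^2-C(|v||\zeta|+|\zeta|^2),\qquad \sup|\zeta|\le C\int|v| .$$
So the final value of $\lambda\zeta$ is at least $(\frac12-CT)\int v^2$. For small $T$ the solution is obstructed, against (0).

*Step 2: the line is traversed monotonically.* Consider a point $(t_0,q_0)$ at which $f(\cdot,w')\ne f(\cdot,w'')$ for some $w',w''$. On a neighbourhood $N_0$ of it, Step 1 gives
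$$\partial_t+f\partial_q=X+\varphi(t,q,w)Y,$$
where $X=\partial_t+f(\cdot,w')\partial_q$ and $Y=(f(\cdot,w'')-f(\cdot,w'))\partial_q\ne0$. The function $\varphi$ is analytic, and it is not constant in $w$ at any point of $N_0$.

Suppose that $\varphi_w(t,q,\cdot)$ takes both signs at some point. By Lemma 3.2 it has an analytic zero $w=\psi(t,q)$ of constant odd multiplicity $p-1$. Along a solution with the feedback $\psi$,
$$\dot\zeta=c(t)v^p+O(|v|^{p+1}+|\zeta|),$$
where $c(t)$ is a non-zero vector and $p$ is even. Hence $\sup|\zeta|\le C\int v^p$. Take a constant covector $\lambda$ with $\lambda c>1$ on a short interval. For small $\|v\|_\infty$, the final value of $\lambda\zeta$ is at least $(\frac12-CT)\int v^p$. This again contradicts (0).

So $\varphi$ is strictly monotone in $w$. The map $(t,q,w)\mapsto(t,q,\varphi)$ is a homeomorphism of $N_0\times\mathcal K$ onto an open set $\Omega$. It matches the solutions of (1.1) with those of $X+uY$, and uniformly small variations of $w$ with uniformly small variations of $u$. The fields $X,Y$ are bracket generating, since the fields $X+\varphi(\cdot,w)Y$ are. After shrinking $N_0$, (2.1) holds.

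*Step 3: conclusion.* By Lemma 3.2, an analytic solution in $\Omega$ comes, on a sub-arc, from an analytic control $w$. So (0) excludes alternative (I) of Theorem 6.3, and (II) holds.

Every solution of (1.1) meets a point as in Step 2. Otherwise its graph would be an integral curve of all the fields $\partial_t+f(\cdot,w)\partial_q$, and the orbit would have dimension one. Thus every solution has a good sub-arc, and so it is good. This proves (2).

Now let $(\bar q,\bar w)$ be analytic, with $\bar u=\varphi(t,\bar q,\bar w)$ on a sub-arc. On a smaller sub-arc, the affine system has an odd normal form $(x_1,\dots,x_n)$. There we may also assume that, with $x_0=w-\bar w$,
$$\varphi-\bar u=c(t)x_0^p+O(|x_0|^{p+1}+|x_1|+\dots+|x_n|),$$
where $p$ is odd and $c\ne0$. Replace $x_i$ by $c(t)^{-a_i}x_i$ for $i\geq1$.

Then $(x_0,x_1,\dots,x_n)$ is an odd normal form for $(\mathbb T,W)$, with exponents $p,p_2,\dots,p_n$. Indeed, a monomial in $x_1,\dots,x_n$ of old type $(b,a)$ has new type $(b+pa,pa)$, so the inequalities of Definition 5.1 are preserved. Lemma 6.1 gives (H) on the sub-arc, and hence along the whole solution. This proves (4). ∎

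### 7.2. Proof of Theorem B

Theorem 6.3, applied locally with $\Omega=N_0\times\mathcal K$, shows that (6) is equivalent to (0).

**(7) ⇒ (3).** Let $\bar w$ be a rigid analytic control, with rigidity constant $\varepsilon$. On a short sub-arc it takes values in the interior of an interval $[w_-,w_+]\subset\mathcal K$ of length at most $\varepsilon$. No control with values in $\{w_-,w_+\}$ joins the endpoints of this sub-arc.

**(6) ⇒ (7).** Let $u_*$ take values in $[w_-,w_+]$, but not almost everywhere in $\{w_-,w_+\}$. For some $\varepsilon_0>0$, the set
$$A=\{t:w_-+\varepsilon_0\le u_*(t)\le w_+-\varepsilon_0\}$$
has positive measure. For $\varepsilon\le\varepsilon_0$, the controls $u_h$ of Proposition 6.2 take values in $[w_-,w_+]$.

Divide the time interval into $M$ equal parts. On each part, replace $u_h$ by the control with the same mean which equals first $w_-$ and then $w_+$. The new controls depend continuously on $h$ in $L^1$. As $M\to\infty$, their primitives converge to those of the $u_h$, uniformly in $t$ and $h$. Since the system is affine and the controls are bounded, their final points converge to $E(h)$ uniformly in $h$, in the topology of the leaf.

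By the invariance of the degree, for large $M$ one of these controls reaches $E(0)$ exactly. It has finitely many switchings. ∎

## 8. Applications and possible developments

Say that (1.1) is *hyper-accessible on $\mathcal K'$* if, for all $(t_0,q_0)\in N$ and $T>0$, the set reached at time $t_0+T$ with piecewise analytic controls in $\mathcal K'$ is open in $\mathbb R^n$.

**Corollary 8.1.** *A real analytic system (1.1) with scalar control is hyper-accessible on every open interval $\mathcal K'\subset\mathcal K$ if and only if all its leaves have dimension $n$ and condition (5) holds.*

*Proof.* For sufficiency, apply Proposition 6.2 to the prolonged system on an analytic arc, with $A$ an interval. The resulting variations of $w$ are small and piecewise polynomial.

For necessity, a leaf of smaller dimension contains no open subset of $\mathbb R^n$. If (5) fails, some analytic solution fails to be good, for some $\varepsilon>0$. Take a sub-arc on which its control stays in an open interval $\mathcal K'$ of length at most $\varepsilon$. The corresponding reachable set is not open. ∎

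**Corollary 8.2.** *Let $N=\mathbb R^{1+n}$, let $f$ be polynomial with rational coefficients, and let $\mathcal K\subset\mathbb R$ have rational or infinite endpoints. There is an algorithm which decides whether the conditions of Theorem A hold, and whether those of Corollary 8.1 hold.*

*Proof.* Let $M_s$ be the $\mathbb Q[t,q,w]$-module generated by the brackets of $(\mathbb T^o,W)$ of length at most $s$. By Noetherianity $M_{s+1}=M_s$ for some $s$, which can be found with Gröbner bases. Then $M_s$ is stable under both $\operatorname{ad}\mathbb T^o$ and $\operatorname{ad}W$, so it contains all brackets.

Therefore (5) and the condition on the leaves involve only brackets of length at most $s$. They are first order sentences over the ordered field $\mathbb R$, and Tarski's decision procedure applies. ∎

**Example 8.3.** System (1.2) violates (H) at the origin. So it has rigid analytic solutions arbitrarily near the origin, with arbitrarily small controls, although it is small-time locally controllable there.

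**Example 8.4.** Consider
$$\dot q_1=w,\qquad \dot q_2=q_1^3,\qquad \dot q_3=q_2+q_1^4 .$$
Here $Y=\partial_1$, and
$$[Y,X_u]=3q_1^2\partial_2+4q_1^3\partial_3,\qquad [X_u,[Y,X_u]]=6uq_1\partial_2+(12u-3)q_1^2\partial_3 .$$
For $q_1\ne0$, these three brackets of depth one are independent exactly when $u\ne3/4$. The bracket $[Y,[Y,X_u]]$ is always independent of the first two there. So (P) fails for $u=3/4$.

Along the solutions with $q_1\equiv0$, the brackets of depth at most $1,2,3$ span spaces of dimensions $1,1,3$. By Theorem 6.3, conditions (1)–(7) hold if and only if $3/4\notin\mathcal K$. This system needs brackets of depth three, and its behaviour depends on the control interval.

We close with the limits of these results.

First, the control must be scalar. All solutions of $\dot q_1=w_1$, $\dot q_2=w_2$, $\dot q_3=q_1w_2$ are good, but along $w=0$ a new direction appears at depth two. We have no characterisation for several inputs.

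Second, Corollary 8.1 and condition (7) concern all subintervals of $\mathcal K$. For hyper-accessibility this cannot be avoided in general: the system $\dot q=w^3-w$ is hyper-accessible on $\mathbb R$, yet the control $w\equiv1/\sqrt3$ is rigid. For affine systems, §7.2 shows that (P) for $w_-<u<w_+$ suffices for the bang-bang principle on the single interval $[w_-,w_+]$. We do not know whether it is also necessary for that one interval.

# APPENDIX

## A. Proof of Lemma 5.5

The argument is an interpolation estimate, in the tradition of [16, 2], adapted to a non-linear chain. All constants $C$ are independent of $\varepsilon$, $T$ and the control. Integrals are over $[t_0,t_0+T]$. Put
$$B=pb_k,\qquad \tilde x_i=\varepsilon^{-a_i}x_i,\qquad \rho=\max_{i\le k}|\tilde x_i|^{1/b_i},$$
$$I=\int\rho^B,\qquad I_i=\int|\tilde x_i|^{B/b_i},\qquad \hat\rho=\max\{\rho,(I/T)^{1/B}\}.$$
Then $I\le\sum_{i\le k}I_i$, $\int\hat\rho^B\le2I$ and $I_k=\int\tilde x_k^p$.

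By Gronwall's lemma, $|\xi|+|\zeta|\le C\varepsilon T$. Given $\varepsilon<1$, we can therefore choose $T$ so small that both $T$ and $\hat\rho$ are at most $\varepsilon^{pa_k+1}$, for all the controls considered.

A monomial in $\xi$ of type $(b,a)$ is bounded by $\varepsilon^a\rho^b$. From (5.2), (M), Gronwall's lemma and Hölder's inequality we get
$$|\zeta|\le C\int\rho^{mb_k}\le CT\hat\rho^{\,mb_k}.$$

By (M), each monomial in $\xi$ of $\bar Xx_i-x_{i-1}^{p_i}$ has either $b\ge b_i$, or $b=b_i-1$ and $a>a_i$. Likewise, each monomial of $R$ has either $b>B$, or $b=B$ and $a>pa_k$. By (5.4), and since $2m\ge p$, the terms of (5.3) containing $\zeta$ are bounded by $CT\hat\rho^B$. With our choice of $T$, it follows that
$$|\dot{\tilde x}_1|\le C,\qquad |\dot{\tilde x}_i-\tilde x_{i-1}^{p_i}|\le C\varepsilon\hat\rho^{\,b_i-1}\quad(2\le i\le k),\tag{A.1}$$
$$\varepsilon^{-pa_k}z(t_0+T)\ge c_0I_k-C\varepsilon I,\tag{A.2}$$
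where $c_0>0$ is a lower bound for $c(t)$.

For $2\le i\le k$ put
$$h=|\tilde x_{i-1}|^{B/b_{i-1}-p_i}\operatorname{sgn}\tilde x_{i-1}.$$
The exponent exceeds $1$, because $B\ge2b_i>2p_ib_{i-1}$. Since $p_i$ is odd, $I_{i-1}=\int h\,\tilde x_{i-1}^{p_i}$. By (A.1),
$$|h|\le\hat\rho^{\,B-b_i+1},\qquad |\dot h|\le C\hat\rho^{\,B-b_i}.$$
Replace $\tilde x_{i-1}^{p_i}$ by $\dot{\tilde x}_i$, using (A.1), and integrate by parts. The boundary terms vanish, because $\xi=0$ at both ends. Hölder's inequality gives
$$I_{i-1}\le\int|\dot h||\tilde x_i|+C\varepsilon I\le C\,I_i^{\,b_i/B}I^{\,1-b_i/B}+C\varepsilon I .\tag{A.3}$$

Suppose that $I>0$. If both $\varepsilon$ and $I_k/I$ were small enough, (A.3) and a descending induction would give $I_i/I<1/k$ for all $i\le k$. This contradicts $I\le\sum I_i$. So there is a constant $c_1>0$ such that $I_k\ge c_1I$ for all small $\varepsilon$. By (A.2), $z(t_0+T)>0$ once $\varepsilon$ is small enough.

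If $I=0$, then $\xi\equiv0$ and $\zeta\equiv0$. The solution then coincides with $\gamma$, so $z=0$. The equation for $x_1$ gives $u=\bar u$ almost everywhere. ∎

## References

[1] K. Beauchard and F. Marbach, *Quadratic obstructions to small-time local controllability for scalar-input systems*, J. Differential Equations **264** (2018), 3704–3774.

[2] K. Beauchard and F. Marbach, *A unified approach of obstructions to small-time local controllability for scalar-input systems*, arXiv:2205.14114.

[3] K. Beauchard and F. Marbach, *Some quartic control results for scalar-input systems*, arXiv:2608.28582.

[4] K. Beauchard and F. Marbach, *Factor-parity Hall sets and controllability: a classification of good and bad brackets*, arXiv:2609.04056.

[5] R. M. Bianchini and G. Stefani, *Controllability along a trajectory: a variational approach*, SIAM J. Control Optim. **31** (1993), 900–927.

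[6] R. L. Bryant and L. Hsu, *Rigidity of integral curves of rank 2 distributions*, Invent. Math. **114** (1993), 435–461.

[7] L. Corwin and F. P. Greenleaf, *Representations of Nilpotent Lie Groups and their Applications, Part I*, Cambridge University Press, 1990.

[8] C. Giannotti, A. Spiro and M. Zoppello, *Distributions and controllability problems (I)*, arXiv:2401.07555.

[9] C. Giannotti, A. Spiro and M. Zoppello, *Distributions and controllability problems (II)*, arXiv:2401.07560.

[10] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control **4** (1966), 716–731.

[11] B. Helffer and J. Nourrigat, *Hypoellipticité maximale pour des opérateurs polynômes de champs de vecteurs*, Birkhäuser, 1985.

[12] M. Kawski, *A necessary condition for local controllability*, Contemp. Math. **68** (1987), 143–155.

[13] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control **12** (1974), 43–52.

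[14] T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan **18** (1966), 398–404.

[15] P. Poláčik, P. Quittner and P. Souplet, *Singularity and decay estimates in superlinear problems via Liouville-type theorems, I*, Duke Math. J. **139** (2007), 555–579.

[16] G. Stefani, *On the local controllability of a scalar-input control system*, in *Theory and Applications of Nonlinear Control Systems*, North-Holland, 1986, 167–179.

[17] H. J. Sussmann, *A bang-bang theorem with bounds on the number of switchings*, SIAM J. Control Optim. **17** (1979), 629–651.

[18] H. J. Sussmann, *Lie brackets and local controllability: a sufficient condition for scalar-input systems*, SIAM J. Control Optim. **21** (1983), 686–713.
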